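# A SHORT PROOF OF THE SINGULAR CONVERGENCE RATE OF NEWTON'S METHOD FOR A QUADRATIC MATRIX EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $C$ be nonnegative irreducible matrices, let $-B$ be a nonsingular irreducible $M$-matrix, and suppose that $AY^2+BY+C\le 0$ for some positive $Y$. Seo, Seo and Kim studied Newton's method for $AX^2+BX+C=0$, started at zero, when the Fréchet derivative at the minimal positive solvent is singular. Assuming that the convergence is not quadratic, they obtained the rate $1/2$, a bound for the inverse derivatives, and an estimate for the range component of the error. We prove all three conclusions directly from basic facts on $M$-matrices, without the local theory of Newton's method at singular roots. The proof also removes the assumption of nonquadratic convergence and shows that the range component decays faster than every geometric sequence.

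2010 Mathematics Subject Classification. 65H10, 15A24.

Key words and phrases. quadratic matrix equation, minimal positive solvent, $M$-matrix, Newton's method, singular root, convergence rate.

## 1. Introduction

This paper concerns the equation

$$Q(X)=AX^2+BX+C=0 \tag{1.1}$$

in real $n\times n$ matrices, where $A,C\ge 0$ and $-B$ is a nonsingular $M$-matrix. All inequalities between matrices, strict or not, are elementwise.

**Definition 1.1.** A *$Z$-matrix* is a square matrix of the form $rI-G$ with $r\in\mathbb R$ and $G\ge0$. It is an *$M$-matrix* if $r\ge\rho(G)$, where $\rho$ denotes the spectral radius. An $M$-matrix is nonsingular exactly when $r>\rho(G)$.

**Definition 1.2.** A solution of (1.1) is called a *solvent*. A nonnegative (positive) solvent $S$ is *minimal* if $S\le Z$ for every nonnegative (positive) solvent $Z$.

The standard example is the equation $X=A_{-1}+A_0X+A_1X^2$ of a quasi-birth-and-death process, whose minimal nonnegative solvent is used to compute the stationary distribution. Latouche [9] analyzed Newton's method for Markov chain equations of this kind.

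Seo, Seo and Kim [11] showed that, if the coefficients are irreducible and $Q(Y)\le0$ for some $Y>0$, the Newton sequence with $X_0=0$ increases to the minimal positive solvent $S$. Their main theorem [11, Theorem 4.6] describes the convergence when $Q'_S$ is singular and the convergence is not quadratic. Its conclusions come from a local theorem of Kelley [8, Theorem 1.1] on iterates in a narrow cone about the null space. To apply that theorem, they verify a nondegeneracy condition on the second derivative and treat separately the iterates outside the cone. Guo and Lancaster [5] and Guo and Laub [6] had used arguments of this type for Riccati equations.

The closest precedent for our proof is the work on monotone polynomial systems. Esparza, Kiefer and Luttenberger [2, Lemma 3.5], [3] bounded the $i$th Newton error from above by $2^{-i}$ times a fixed positive vector. The error identity behind this bound is stated by Etessami, Stewart and Yannakakis [4, Lemma 3.4]. For $E_i=S-X_i$ it reads $2E_{i+1}=T_i(E_i)$, where $T_i$ is a nonnegative linear map. The upper bound alone does not yield the conclusions of [11, Theorem 4.6].

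We add two observations. First, in the singular case all the maps $T_i$ fix one positive matrix, so $2^iE_i$ is bounded from below as well. Second, the identity (4.6) shows that step $i$ shrinks the range component of the error by a factor $O(2^{-i})$. Both facts hold from the first step on, so there are no cases to distinguish. They give Theorem 4.3, which is [11, Theorem 4.6] without the assumption of nonquadratic convergence. The only results quoted in the proof are the textbook facts in Theorem 2.2.

## 2. Positivity of matrices

We identify a linear map on $\mathbb R^{n\times n}$ with its $n^2\times n^2$ matrix by means of the vec operator. Thus $T\ge0$ means that $T$ preserves the elementwise order. We use the Frobenius norm on $\mathbb R^{n\times n}$ and the induced norm for linear maps.

**Definition 2.1.** A square matrix $[m_{jk}]$ is *irreducible* if the directed graph with an arc $j\to k$ for each $m_{jk}\neq0$ is strongly connected.

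When $n=1$, irreducibility of the coefficient $A$ or $C$ is understood to mean that it is nonzero. Hence, for every $n$, such a coefficient has no zero row or column.

**Theorem 2.2.** [1, Chapter 6, Theorems 2.3 and 2.7], [7, Theorem 8.4.4] *Let $M$ be a $Z$-matrix.*

1) *$M$ is a nonsingular $M$-matrix if and only if $Mv>0$ for some $v>0$. In that case $M^{-1}\ge0$, and $M^{-1}>0$ if $M$ is also irreducible.*

2) *If $M$ is a singular irreducible $M$-matrix, then $0$ is an algebraically simple eigenvalue of $M$ with a positive eigenvector.*

A nonnegative matrix with no zero row maps positive vectors to positive vectors. This applies to $M^{-1}$ in 1) and to an irreducible coefficient $A\ge0$.

**Lemma 2.3.** *For each positive $N\in\mathbb R^{n\times n}$ there is a constant $\kappa>0$ such that $T\ge0$ and $T(N)\le\lambda N$ imply $\|T\|\le\kappa\lambda$.*

*Proof.* Put $v=\operatorname{vec}(N)$. The entries of $T$ satisfy $0\le t_{pq}v_q\le\lambda v_p$, so we may take $\kappa=n^2\max_{p,q}v_p/v_q$. □

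## 3. Convergence of Newton's Method

The results of this section are known; see [11, Section 3] and [10, Section 7]. We include the usual monotonicity argument to keep the paper self-contained.

The Fréchet derivative of $Q$ and its matrix are

$$Q'_X(H)=A(XH+HX)+BH,\qquad \mathcal D_X=X^T\otimes A+I\otimes(AX+B).$$

Write $L_X=-Q'_X$. Its matrix $-\mathcal D_X$ is a $Z$-matrix whenever $X\ge0$. Expanding the square gives, for all $X$ and $Z$,

$$L_X(Z-X)=Q(X)-Q(Z)+A(Z-X)^2. \tag{3.1}$$

With $L_i=L_{X_i}$, the Newton iteration is

$$X_0=0,\qquad L_i(H_i)=Q(X_i),\qquad X_{i+1}=X_i+H_i. \tag{3.2}$$

By (3.1), each step satisfies

$$Q(X_{i+1})=AH_i^2, \tag{3.3}$$

$$L_i(Z-X_{i+1})=A(Z-X_i)^2-Q(Z)\quad\text{for all } Z. \tag{3.4}$$

**Theorem 3.1.** *Let $A\ge0$ be irreducible, let $C\ge0$, and let $-B$ be a nonsingular $M$-matrix. Suppose that $Q(Y)\le0$ for some $Y>0$. Then every $L_i$ is a nonsingular $M$-matrix, the sequence (3.2) is nondecreasing and converges to the minimal nonnegative solvent $S$, and $L_S$ is an $M$-matrix. If $L_S$ is nonsingular, the convergence is quadratic.*

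*Proof.* Suppose that $0\le X_i<Y$ and $Q(X_i)\ge0$, as is true for $i=0$. Then $L_i(Y-X_i)>0$ by (3.1), so $L_i$ is a nonsingular $M$-matrix by Theorem 2.2. Hence $H_i\ge0$. Now (3.3) gives $Q(X_{i+1})\ge0$, and (3.4) with $Z=Y$ gives $X_{i+1}<Y$. This completes the induction.

The sequence is nondecreasing and bounded, and its limit $S$ is a solvent by (3.3). If $Z$ is any nonnegative solvent, (3.4) gives $X_i\le Z$ by induction, so $S\le Z$. By continuity of the spectral radius, $L_S=\lim L_i$ is an $M$-matrix. If it is nonsingular, the maps $L_i^{-1}$ are uniformly bounded, and (3.4) with $Z=S$ gives $\|S-X_{i+1}\|=O(\|S-X_i\|^2)$. □

**Assumption 3.2.** *The matrices $A$ and $C$ are nonnegative and irreducible, $-B$ is a nonsingular irreducible $M$-matrix, and $Q(Y)\le0$ for some $Y>0$.*

These are the hypotheses of [11, Corollary 3.5], under which [11, Theorem 4.6] is stated.

**Corollary 3.3.** *Under Assumption 3.2, $S$ is the minimal positive solvent and $L_S$ is an irreducible $M$-matrix.*

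*Proof.* By Theorem 2.2, $S\ge X_1=(-B)^{-1}C>0$. The coefficient of $h_{j'k'}$ in $(AHS)_{jk}$ is $a_{jj'}s_{k'k}$, and the other terms of $\mathcal D_S$ have nonnegative off-diagonal entries. So, apart from loops, the graph of $L_S$ contains the arc $(j,k)\to(j',k')$ for all $k,k'$ whenever $a_{jj'}>0$. In the graph of $A$, every index leads to every index by a walk of positive length. Hence the graph of $L_S$ is strongly connected. □

## 4. Convergence Rate for a Singular $M$-matrix $-\mathcal D_S$

Throughout this section, Assumption 3.2 holds and $L_S$ is singular. Let $\mathcal N=\operatorname{Ker}(Q'_S)$ and $\mathcal M=\operatorname{Im}(Q'_S)$. By Corollary 3.3 and Theorem 2.2, $\mathcal N$ is spanned by a matrix $N>0$, and $\mathbb R^{n\times n}=\mathcal N\oplus\mathcal M$. Let $\mathcal P_{\mathcal N}$ and $\mathcal P_{\mathcal M}$ be the projections of this direct sum, and let $\kappa$ be the constant of Lemma 2.3 for $N$. Since $L_S$ vanishes on $\mathcal N$ and is injective on $\mathcal M$, there is a constant $\mu>0$ such that

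$$\|\mathcal P_{\mathcal M}(H)\|\le\mu\|L_S(H)\|\quad\text{for all }H. \tag{4.1}$$

Put

$$E_i=S-X_i,\qquad K_i=L_i-L_S,\qquad T_i=L_i^{-1}K_i.$$

Then $E_i\ge0$ and $K_i(H)=A(E_iH+HE_i)$, so $K_i\ge0$ and $T_i\ge0$. From $L_S(N)=0$, and from (3.4) with $Z=S$, we get

$$K_i(N)=L_i(N),\qquad K_i(E_i)=2AE_i^2=2L_i(E_{i+1}). \tag{4.2}$$

Equivalently,

$$T_i(N)=N,\qquad T_i(E_i)=2E_{i+1}. \tag{4.3}$$

**Lemma 4.1.** *There are constants $\alpha,\beta>0$ such that*

$$\alpha N\le 2^iE_i\le\beta N\quad\text{for all } i\ge0. \tag{4.4}$$

*Proof.* Since $E_0=S>0$, we can choose $\alpha,\beta>0$ so that (4.4) holds for $i=0$. By (4.3), applying the order-preserving map $T_i$ to (4.4) gives the same inequalities for $i+1$. □

**Lemma 4.2.** *Let $R_i=\mathcal P_{\mathcal M}(E_i)$. There is a constant $d>0$ such that, for all $i\ge0$,*

$$\|E_i-2E_{i+1}\|\le(1+\kappa)\|R_i\|,\qquad \|R_{i+1}\|\le d\,2^{-i}\|R_i\|. \tag{4.5}$$

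*Proof.* By (4.3), $I-T_i$ vanishes on $\mathcal N$ and

$$E_i-2E_{i+1}=(I-T_i)(E_i)=(I-T_i)(R_i).$$

Lemma 2.3 gives $\|T_i\|\le\kappa$, which proves the first inequality. Next, $L_S=L_i-K_i$ and (4.2) give

$$2L_S(E_{i+1})=K_i(E_i-2E_{i+1}). \tag{4.6}$$

By (4.1) and the first inequality,

$$\|R_{i+1}\|\le\tfrac12\mu(1+\kappa)\|K_i\|\,\|R_i\|.$$

Finally, $\|K_i\|\le2\|A\|\|E_i\|\le2^{1-i}\beta\|A\|\|N\|$ by (4.4). □

We can now prove the main theorem.

**Theorem 4.3.** *Suppose that Assumption 3.2 holds and that $-\mathcal D_S$ is singular. Let $\{X_i\}$ be the Newton sequence (3.2), and put $\tilde X_i=X_i-S$. Then there is a constant $c>0$ such that*

$$\|(Q'_{X_i})^{-1}\|\le c\,\|\tilde X_i\|^{-1}\quad\text{for all } i\ge0,$$

*and*

$$\lim_{i\to\infty}\frac{\|\tilde X_{i+1}\|}{\|\tilde X_i\|}=\frac12,\qquad \lim_{i\to\infty}\frac{\|\mathcal P_{\mathcal M}(\tilde X_i)\|}{\|\mathcal P_{\mathcal N}(\tilde X_i)\|^2}=0.$$

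*In particular, the convergence is not quadratic.*

*Proof.* Note that $\tilde X_i=-E_i$, which is nonzero by (4.4). Since $AN^2>0$, there is $\varepsilon>0$ with $2\alpha AN^2\ge\varepsilon N$. By (4.2) and (4.4),

$$L_i(N)=A(E_iN+NE_i)\ge\varepsilon2^{-i}N.$$

Applying $L_i^{-1}\ge0$ gives $L_i^{-1}(N)\le\varepsilon^{-1}2^iN$. By Lemma 2.3 and (4.4),

$$\|L_i^{-1}\|\le\kappa\varepsilon^{-1}2^i\le\kappa\varepsilon^{-1}\beta\|N\|\,\|E_i\|^{-1},$$

which is the first assertion.

Iterating the second inequality of (4.5) gives

$$\|R_i\|\le d^{\,i}\,2^{-i(i-1)/2}\|R_0\|=o(4^{-i}). \tag{4.7}$$

On the other hand, $\|E_i\|\ge\alpha2^{-i}\|N\|$ by (4.4). Hence $\|R_i\|=o(\|E_i\|^2)$, and in particular $\|R_i\|=o(\|E_i\|)$. The first limit follows from

$$\left|\,2\frac{\|E_{i+1}\|}{\|E_i\|}-1\right|\le\frac{\|E_i-2E_{i+1}\|}{\|E_i\|}\le(1+\kappa)\frac{\|R_i\|}{\|E_i\|}\to0.$$

Since $\mathcal P_{\mathcal N}(E_i)=E_i-R_i$, we also have $\|\mathcal P_{\mathcal N}(E_i)\|/\|E_i\|\to1$. Together with $\|R_i\|=o(\|E_i\|^2)$, this gives the second limit. □

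**Remark 4.4.** By (4.7), the range component of the error decays faster than every geometric sequence. By (4.5), so does the whole error after a doubled Newton step, because $X_i+2H_i-S=E_i-2E_{i+1}$. Guo and Lancaster [5] used such a step for Riccati equations.

## 5. An Example

The limiting case $\delta=0$ of the numerical example in [11, Section 5] can be worked out exactly.

**Example 5.1.** Let $n\ge2$, let $J$ be the $n\times n$ matrix with all entries $1/n$, and put

$$W=\frac{nJ-I}{3(n-1)},\qquad A=C=W,\qquad B=W-I.$$

With $p(y)=y^2+(3n-2)y+1$, we have

$$Q\big(xJ+y(I-J)\big)=\frac{(x-1)^2}{3}\,J-\frac{p(y)}{3(n-1)}\,(I-J).$$

Since $p(-1/n)<0<p(0)$, the larger root $y_*$ of $p$ is simple and lies in $(-1/n,0)$. Thus $J+y_*(I-J)$ is a positive solvent, and Assumption 3.2 holds.

The iteration (3.2) splits into two scalar Newton iterations and gives

$$X_i=(1-2^{-i})J+y_i(I-J),$$

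where $\{y_i\}$ is the Newton sequence for $p$ with $y_0=0$. This sequence decreases to $y_*$ quadratically, so $S=J+y_*(I-J)$. Moreover, $Q'_S(J)=0$, and $Q'_S(I-J)$ is a nonzero multiple of $I-J$. Therefore

$$\mathcal P_{\mathcal N}(\tilde X_i)=-2^{-i}J,\qquad \mathcal P_{\mathcal M}(\tilde X_i)=(y_i-y_*)(I-J).$$

The null component is halved at each step and the range component converges quadratically, in agreement with Theorem 4.3.
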